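# Sharp Concentration of Measure on Finite Spaces via Hilbertian Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Neuman and Pammer bound the $1$-Wasserstein error of an $N$-sample empirical measure on a $k$-point metric space by embedding the space into a Euclidean space and paying for the distortion. We replace the embedding by a semidefinite program over all Lipschitz maps into Hilbert space. The resulting rate determines the expected error of every measure, on every finite metric space, within a factor $O(\sqrt{\log^*(k\wedge N)})$, where $\log^*$ is the iterated logarithm. We also prove that this factor has exactly the right order for all $k$ and $N$. In particular, it cannot be replaced by a constant, even for subsets of Euclidean space. Generalization bounds free of any distortion factor follow.

## I. Introduction

A model that runs on a digital computer has finitely many possible inputs and outputs. Kratsios, Neuman and Pammer [1] used the geometry of these finite sets to obtain generalization bounds. This paper asks how accurately a Euclidean picture of that geometry can describe the true rate.

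*a) The learning problem.* Let $\mathscr X,\mathscr Y$ be finite metric spaces, and draw $N$ independent samples from a law $\mathbb P$ on $\mathscr X\times\mathscr Y$. Given a Lipschitz loss $\mathcal L$ and a target $f^\star$, put
$$\mathcal R(f)=\mathbb E\,\mathcal L(f(X),Y),\qquad \mathcal R^\star(f)=\mathbb E\,\mathcal L(f(X),f^\star(X)),$$
and let $\hat{\mathcal R}(f)$ be the empirical risk. The generalization gap $|\mathcal R-\hat{\mathcal R}|$ and the reconstruction gap $|\mathcal R^\star-\hat{\mathcal R}|$ are controlled, over Lipschitz hypotheses, by the Wasserstein distance between $\mathbb P$ and its empirical measure $\mathbb P^N$.

*b) Concentration of measure on finite metric spaces.* Write $\mathsf w_N(\mathbb P)=\mathbb E\,\mathcal W(\mathbb P,\mathbb P^N)$. If a space of diameter $\mathsf d$ embeds into $\mathbb R^D$ with distortion $\Theta$, then [1, Theorem 1] gives
$$\mathsf w_N(\mathbb P)\le \tilde C_D\,\Theta\,\mathsf d\,r_D(N).\tag{1}$$
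Here $\tilde C_D\asymp\sqrt D$, and $r_D(N)$ has order $N^{-1/2}$, $N^{-1/2}\log N$ or $N^{-1/D}$ for $D=1$, $D=2$ or $D\ge3$. This bound is one-sided and does not depend on $\mathbb P$. We use instead a rate $\Lambda_N(\mathbb P)$, defined in (2) below.

**Informal Theorem.** *Always $\mathsf w_N\le2\Lambda_N$. Over all measures on all $k$-point metric spaces,*
$$\sup\frac{\Lambda_N(\mathbb P)}{\mathsf w_N(\mathbb P)}\asymp\sqrt{\log^*(k\wedge N)} .$$

### A. Summary of contributions

The two main contributions are the two halves of this equivalence. Proposition 1 is a dimension-free lower bound for the Rademacher complexity of Lipschitz functions. Proposition 2 constructs Euclidean point sets on which it is attained. Together they give Theorem 1. The inequality $\mathsf w_N\le 2\Lambda_N$, the tail bound and the passage to learning guarantees use standard arguments. The absolute constant in the lower bound is not optimized.

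### B. Outline of paper

Section II defines the rate and states the two propositions. Section III contains the main theorems. Section IV compares them with (1), and Section V treats vector-valued regression. Proofs are in Section VI and the Appendix.

### C. Comparison with related work

*a) Rates for empirical measures.* Upper bounds through dimension or covering numbers appear in [3]–[6], and limit laws on finite spaces in [7]. Majorizing measures [8] describe the Gaussian limit, through an optimization over the whole Lipschitz class. The closest earlier result is due to Boedihardjo [2], who characterizes $\mathsf w_N$ by deterministic quantities up to a power of $\log N$. Our loss is $\sqrt{\log^*N}$ at most, and we determine its exact order.

*b) Sources of the method.* Building a test function scale by scale goes back to Ajtai, Komlós and Tusnády [9]. Inverse Laplacians enter matching in [10], and their traces are optimized in [11]. Disjoint bumps are extracted from spectral embeddings in [12]. Perturbing in normal directions is Nash's idea [13]. The rank argument for energy matrices is in the spirit of Hino [14]. We also use a normalization like Tyler's [15], the parallel sums of [16], and branching as in Laakso's spaces [17].

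## II. Preliminary

### A. Background and notation

Balls are open unless stated otherwise, and products carry the sum metric. We write $\mathrm{Lip}_1$ for the real $1$-Lipschitz functions, so that $\mathcal W(\mathbb P,\mathbb Q)=\sup_{f\in\mathrm{Lip}_1}(\mathbb Pf-\mathbb Qf)$. The $\varepsilon_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants. The number $\log^*x$ counts the applications of $\log_2$ needed to bring $x$ to at most $1$. For symmetrization, the contraction principle and Khintchine's inequality, see [18].

### B. Hilbertian representation of finite metric spaces

For probability measures on a finite metric space $\mathscr X$, define
$$\mathsf S(\mathbb Q)=\max_{\substack{\varphi:\mathscr X\to\ell_2\\ 1\text{-Lipschitz}}}\operatorname{tr}\big(\operatorname{Cov}_{\mathbb Q}\varphi\big)^{1/2},\qquad
\Lambda_N(\mathbb P)=\min_{\mathbb Q}\Big\{\mathcal W(\mathbb P,\mathbb Q)+\frac{\mathsf S(\mathbb Q)}{\sqrt N}\Big\}.\tag{2}$$
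In terms of the Gram matrix of $\varphi$, computing $\mathsf S(\mathbb Q)$ is a semidefinite program. Note that $\operatorname{tr}(\sum x_ix_i^\top)^{1/2}$ is the trace norm of the matrix with columns $x_i$.

**Proposition 1 (Trace inequality).** *If $x_1,\dots,x_N\in\ell_2$ take at most $n$ distinct values, $n\ge2$, then*
$$\operatorname{tr}\Big(\sum_i x_ix_i^\top\Big)^{1/2}\le C\sqrt{\log^*n}\;\mathbb E\sup_{f\in\mathrm{Lip}_1,\ f(0)=0}\sum_i\varepsilon_if(x_i).$$

**Proposition 2 (Extremal configurations).** *For every $m\ge2$ there are $n$, points $x_e\in\mathbb R^n$ and numbers $\sigma_e>0$, indexed by the coordinate vectors $e$, such that*
$$\sum_e\sigma_e\langle x_e,e\rangle\ge cm,\qquad \mathbb E\sup_{f\in\mathrm{Lip}_1,\ f(0)=0}\sum_e\sigma_eg_ef(x_e)\le C\sqrt m$$
*for every random vector $g$ with $\mathbb E\,gg^\top\preceq I$. Each of $n$, $\sigma_e^{\pm1}$, $|x_e|^{-1}$ and $|x_e-x_{e'}|^{-1}$ ($e\neq e'$) has $\log^*$ at most $Cm$.*

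## III. Set-up and main results

### A. A result on concentration of measure on finite metric spaces

**Theorem 1 (Two-sided concentration with optimal loss).** *Let $k,N\ge2$ and $\mathsf L=\sqrt{\log^*(k\wedge N)}$. For every probability measure $\mathbb P$ on a $k$-point metric space of diameter $\mathsf d$:*

*(i)* $\;c\,\Lambda_N(\mathbb P)/\mathsf L\le\mathsf w_N(\mathbb P)\le2\Lambda_N(\mathbb P)$;

*(ii) if $N\ge16$, then* $\;c\,\mathbb E\,\mathsf S(\mathbb P^N)/\mathsf L\le\sqrt N\,\mathsf w_N(\mathbb P)\le4\,\mathbb E\,\mathsf S(\mathbb P^N)$;

*(iii)* $\;\Pr\big(|\mathcal W(\mathbb P,\mathbb P^N)-\mathsf w_N(\mathbb P)|>t\big)\le2e^{-2Nt^2/\mathsf d^2}$ *for all $t>0$.*

*Moreover:*

*(iv) for all $k,N\ge2$, some measure on a $k$-point subset of a Euclidean space satisfies* $0<\mathsf w_N(\mathbb P)\le C\Lambda_N(\mathbb P)/\mathsf L$.

The quantity $\mathsf S(\mathbb P^N)$ in (ii) is computed from the distances between the sample points alone.

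### B. A result on generalization and reconstruction bounds

Let $\mathcal F_L$ be the $L$-Lipschitz maps $\mathscr X\to\mathscr Y$, let $\bar L=\operatorname{Lip}(\mathcal L)\max\{1,L\}$, and let $\mathsf d$ be the diameter of $\mathscr X\times\mathscr Y$. As in [1], assume that $\mathbb P$ is within total variation $\Delta$ of the law of $(X,f^\star(X))$.

**Theorem 2.** *For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F_L$ satisfies*
$$|\mathcal R(f)-\hat{\mathcal R}(f)|\le\bar L\Big(2\Lambda_N(\mathbb P)+\mathsf d\sqrt{\tfrac{\log(1/\delta)}{2N}}\Big),$$
*and $|\mathcal R^\star(f)-\hat{\mathcal R}(f)|$ is at most this bound plus $\bar L\mathsf d\Delta$.*

## IV. Ramifications on statistical learning

By Theorem 1(i), no upper bound on $\mathsf w_N$ can improve on $\Lambda_N$ by more than a factor $C\mathsf L$. We check that $\Lambda_N$ also recovers (1).

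Let $Z_j$ be a maximal set of points more than $2^{-j}\mathsf d$ apart, and let $\mathbb Q$ be the nearest-point image of $\mathbb P$ on $Z_J$. Telescope $\varphi$ along nearest-point maps $Z_J\to\dots\to Z_0$. The $j$th increment takes at most $|Z_j|$ values, each of norm at most $2^{1-j}\mathsf d$. Hence
$$\Lambda_N(\mathbb P)\le2^{-J}\mathsf d+N^{-1/2}\sum_{j=1}^J2^{1-j}\mathsf d\,|Z_j|^{1/2}.$$
An embedding as in (1) gives $|Z_j|\le(3\Theta2^j)^D$. Optimizing $J$ yields $\Lambda_N\le C\Theta\,\mathsf d\,r_D(N)$. So, up to an absolute constant, Theorems 1 and 2 contain the bounds of [1] for all $D$ at once, with the factor $\sqrt D$ removed.

## V. Application to learning on digital computers

Let $\mathscr Y$ be a finite subset of a Euclidean unit ball, for instance a floating-point grid. Take $\mathcal L(y,y')=|y-y'|^2$, and let $\mathbb P_X$ be the input law.

**Corollary 1.** *Whatever the dimension and precision of the outputs,*
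$$\mathbb E\sup_{f\in\mathcal F_L}|\mathcal R(f)-\hat{\mathcal R}(f)|\le8L\Lambda_N(\mathbb P_X)+\frac3{\sqrt N}\le CL\sqrt{\log^*(|\mathscr X|\wedge N)}\;\mathsf w_N(\mathbb P_X)+\frac3{\sqrt N}.$$

## VI. Proofs

### A. Proof of Proposition 1

The plan is to average optimal flows into an electrical network. We then build an $\mathbb R^m$-valued function of small energy that correlates with $m\asymp\log^*n$ copies of the noise. Five lemmas prepare the construction.

**Lemma 1 (Covering).** *Let $\mu$ be a finitely supported measure on a metric space, with a radius $R_y>0$ given for each atom $y$. Some family of balls $B(y,r)$, centred at atoms and with $r\le R_y$, covers the support, has disjoint $B(y,r/2)$, and satisfies*
$$\mu B(y,r)\le(r/R_y)^4\mu B(y,R_y),\qquad \mu B(y,r/4)\ge4^{-4}\mu B(y,r).$$

*Proof.* For each atom, choose $r\in\{4^{-j}R_y:j\ge0\}$ minimizing $r^{-4}\mu B(y,r)$. Then repeatedly select an uncovered atom of largest radius. ∎

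Discard any $x_i=0$, and put $\mu=\sum\delta_{x_i}$. Let $\mathcal K$ be the complete graph on $\{0,x_1,\dots,x_N\}$, with each edge $xy$ regarded as an oriented interval of length $|x-y|$. Maps on $\mathcal K$ are Lipschitz, and a prime denotes the derivative along edges. A *weight* $w$ is a positive function, constant on each edge. Put $\mathcal E_w(f)=\int|f'|^2w$.

The edgewise affine functions vanishing at $0$ have a basis $(h_j)$ that is $\mathcal E_w$-orthonormal and $L^2(\mu)$-orthogonal. Set $t_j=\int h_j^2\,d\mu$ and $T=\sum t_j$. Any vector-valued $f$ with $f(0)=0$ satisfies
$$f=\sum_jh_jv_j\ \text{ at the vertices},\qquad\sum_j|v_j|^2\le\mathcal E_w(f).\tag{3}$$
Applied to the affine extension of the identity, this gives
$$\operatorname{tr}\Big(\sum x_ix_i^\top\Big)^{1/2}\le\sum_j\sqrt{t_j}\,|v_j|\le\Big(T\int w\Big)^{1/2}.\tag{4}$$

A *bump* is a map $\phi:\mathcal K\to[0,1]$ with $\phi(0)=0$. Its *core* is $\{i:\phi(x_i)=1\}$, and $p(\phi)$ is the size of the core. A *packing* is a finite family of bumps whose sets $\{\phi>0\}$ are disjoint.

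**Lemma 2 (Packings).** *For $\eta\in(0,1)$ there are at most $n^2$ amplitudes $a_r>0$, with $a_{r+1}\le\eta a_r$, and packings $\mathcal P_r$ such that*
$$\sum_r\sum_{\phi\in\mathcal P_r}\Big(\tfrac12a_r\sqrt{p(\phi)}-4a_r^2\mathcal E_w(\phi)\Big)\ge c_\eta T,$$
*where $c_\eta>0$ depends only on $\eta$.*

*Proof.* For $t$ a power of $2$, let $H=(\sqrt{t_j}h_j)_{t\le t_j<2t}$, and let $T(t)$ be the sum of these $t_j$. Then $\mathcal E_w(H)=T(t)$ and $\int|H|^2d\mu\ge tT(t)$. Also $\int\langle H,\xi\rangle^2d\mu\le4t^2$ for unit $\xi$, so the image of $\mu$ under $H$ gives $B(y,|y|/2)$ mass at most $16t^2/|y|^2$.

Apply Lemma 1 to this image, with the origin removed and $R_y=|y|/2$. For a selected ball of radius $r$ and mass $p$, put $v=r\sqrt p$ and $\varrho=2r/|y|\le1$. Then $v\le2\varrho^3t$ and $p|y|^2=4v^2/\varrho^2$. Therefore
$$T(t)\le\frac9{4t}\sum p|y|^2\le C\sum v\,(v/t)^{1/3}.\tag{5}$$
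Attach to the ball the bump $\phi=\min\{1,(2-4|H-y|/r)_+\}$. It has $p(\phi)\ge4^{-4}p$ and $\mu\{\phi>0\}\le p$. For each $t$ these bumps form a packing. Over all $t$ there are at most $n^2$ of them, and $\sum r^2\mathcal E_w(\phi)\le16T$.

Classify the balls by powers of two $a\le r<2a$ and $b\le p<2b$. In each class, keep only the balls from one value of $t$ that contributes the most balls. Since $v\le2t$, summing the geometric series in (5) shows that the kept balls satisfy $\sum a\sqrt b\ge cT$. Restricting $\log_2a$ and $\log_2b$ to suitable residue classes modulo an integer $J$ retains $cT/J^2$.

Fix $a$. Replace each $\phi$ by $\tilde\phi=(2\phi-2\phi^--1)_+$, where $\phi^-$ is the maximum of the bumps with the same $a$ and smaller $b$. The $\tilde\phi$ form a packing, of total energy at most $16$ times the original. A core loses only indices at which $\phi^->0$. Using $\sqrt{p(\tilde\phi)}\ge p(\tilde\phi)/\sqrt{2b}$, and charging each loss to the smaller bump, we get
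$$\sum\sqrt{p(\tilde\phi)}\ge(c-C2^{-J/2})\sum\sqrt b .$$
Take $J$ large in terms of $\eta$. Then $\sum a\sqrt{p(\tilde\phi)}\ge c'_\eta T$ and $\sum a^2\mathcal E_w(\tilde\phi)\le CT$. Multiplying all amplitudes by a small constant finishes the proof. ∎

Given $w$ and $a>0$, the *value* of a bump is $\tau=a\sqrt{p(\phi)}$, and its *score* is $\tau-a^2\mathcal E_w(\phi)$. A *split* of $\phi$ is a packing of two bumps below $\phi$, with nonempty cores and total score at least that of $\phi$. A bump is *irreducible* if it has positive score and no split. We write $\operatorname{av}$ for the average over the core of $\phi$.

**Lemma 3.** *There is an absolute $\kappa\in(0,1)$ with the following property. If $\phi$ is irreducible and $u:\mathcal K\to\mathbb R^m$ satisfies $|u|\le1$, $\operatorname{av}u=0$ and $a^2\int\phi^2|u'|^2w\le\kappa\tau$, then $\operatorname{av}|u|^2\le\frac12$.*

*Proof.* Suppose not. For a standard Gaussian $\gamma$, put $s=\langle\gamma,u\rangle$ and $Q=a^2\int\phi^2s'^2w/(\kappa\tau)$. Then $\mathbb E\operatorname{av}|s|>\frac13$, while $\mathbb E\operatorname{av}s^2\le1$ and $\mathbb EQ\le1$. Fix $\gamma$ with
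$$\operatorname{av}|s|-\tfrac1{12}\operatorname{av}s^2-\tfrac1{12}Q\ge\tfrac16 .$$
Then $\operatorname{av}s^2\le144$, $Q\le144$ and $\operatorname{av}s_\pm\ge\frac1{12}$. By Cauchy–Schwarz, each of $s\ge\frac1{24}$ and $s\le-\frac1{24}$ holds on a fraction at least $1/J$ of the core, where $J=288^2$.

Divide $(-\frac1{24},\frac1{24})$ into $J$ equal intervals. One of them, with midpoint $s_0$, contains at most a fraction $1/J$ of the core values. Let $\phi_\pm=\phi\min\{1,24J(s-s_0)_\pm\}$. Their core fractions satisfy $q_\pm\ge1/J$ and $q_++q_-\ge1-1/J$, so their total value is at least $\tau\sqrt{1+1/J}$. Also
$$a\big(\mathcal E_w(\phi_+)+\mathcal E_w(\phi_-)\big)^{1/2}\le a\,\mathcal E_w(\phi)^{1/2}+288J\sqrt{\kappa\tau}.$$
Since $a^2\mathcal E_w(\phi)<\tau$, this is a split when $\kappa$ is small, a contradiction. ∎

Next we define a potential on positive semidefinite $m\times m$ matrices. For $s\in(0,1]$ and $m^2\times m^2$ matrices $Z$, put
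$$q_s(\Gamma,Z)=\operatorname{tr}\big[Z^\top(\Gamma\otimes I)Z+s(I-Z)^\top(I\otimes\Gamma)(I-Z)\big],$$
$$\theta(\Gamma)=\operatorname{tr}\Gamma+\frac1m\sum_{\ell\ge0}\frac{\min_Zq_{2^{-\ell}}(\Gamma,Z)}{(\ell+1)^2}.$$
In an eigenbasis of $\Gamma$, a minimizer is diagonal, with entries $z_{kl}=s\lambda_l/(\lambda_k+s\lambda_l)\in[0,1]$ (where $0/0=0$). Let
$$\mathcal B=\{B:\ I\preceq B\preceq5I,\ \operatorname{tr}B\Gamma\ge\theta(\Gamma)\text{ for all }\Gamma\succeq0\}.$$
With this minimizer frozen, $0\le q_s(\Gamma',Z)\le2m\operatorname{tr}\Gamma'$ for all $\Gamma'\succeq0$. Hence $\theta(\Gamma)=\min_{B\in\mathcal B}\operatorname{tr}B\Gamma$ and $5I\in\mathcal B$.

**Lemma 4 (Strict concavity).** *Let $\Gamma\succeq0$ be diagonal, and let $n^2\ge\lambda_1\ge\dots\ge\lambda_{m'}\ge1$ be its first $m'$ entries. Let $\gamma$ be standard Gaussian in $\mathbb R^m$, and let $\Delta$ be a function of $\gamma$ with $-\Gamma\preceq\Delta\preceq\Gamma$. Put $G=\theta(\Gamma)-\frac12\theta(\Gamma+\Delta)-\frac12\theta(\Gamma-\Delta)$. If $J\ge1$ is an integer and $m\ge J\log^*n$, then*
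$$\mathbb E\sum_{i,k\le m'}\frac{(\delta_{ik}-\gamma_i\gamma_k)\Delta_{ik}}{\sqrt{(1+\lambda_i)(1+\lambda_k)}}\le Cm\big(J^{-1/2}+J\sqrt{\mathbb EG}\big).$$

*Proof.* Let $Z$ be the minimizer for $\Gamma$, and put $R=(\Delta\otimes I)Z-s(I\otimes\Delta)(I-Z)$. For any $K$, the average of $q_s(\Gamma\pm\Delta,Z\pm K)$ equals
$$q_s(\Gamma,Z)+2\operatorname{tr}K^\top R+\operatorname{tr}K^\top(\Gamma\otimes I+sI\otimes\Gamma)K.$$
Optimizing $K$ and writing $s=2^{-\ell}$ gives
$$mG\ge\sum_{\ell\ge0}\frac1{(\ell+1)^2}\sum_{k,l\le m'}\frac{|\text{row }(k,l)\text{ of }R|^2}{\lambda_k+s\lambda_l}.\tag{6}$$

*Off-diagonal terms.* Take $s=1$ and $i<k$. The entry of $R$ in row $(i,l)$ and column $(k,l)$ is $\Delta_{ik}z_{kl}$. Let $n_k$ count the $l\le m'$ for which $\lambda_l$ lies in the same interval $[2^j,2^{j+1})$ as $\lambda_k$. For these $l$ we have $z_{kl}\ge\frac13$ and $\lambda_i+\lambda_l\le3\lambda_i$. So (6) gives $\sum_{i<k}n_k\Delta_{ik}^2/\lambda_i\le27mG$. Since $\sum_k1/(n_k\lambda_k)\le2$, Cauchy–Schwarz bounds the off-diagonal contribution by $Cm\sqrt{\mathbb EG}$.

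*Diagonal terms.* Put $d_i=\Delta_{ii}/\lambda_i\in[-1,1]$. Call $i$ *exceptional* if $\sqrt{\lambda_{i+1}}<\log_2\sqrt{\lambda_i}$. Fewer than $\log^*n$ indices are exceptional.

For any other $i<m'$, take $\ell=\lfloor\log_2(\lambda_i/\lambda_{i+1})\rfloor$, so that $(\ell+1)^2\le9\lambda_{i+1}$. The diagonal entry of $R$ at $(i+1,i)$ is $\lambda_{i+1}z_{i+1,i}(d_{i+1}-d_i)$. Here $z_{i+1,i}\ge\frac12$ and $\lambda_{i+1}+s\lambda_i\le3\lambda_{i+1}$. So (6) gives
$$\sum_{i\text{ not exceptional}}(d_i-d_{i+1})^2\le108\,mG .$$
Partition the indices into at most $2m/J$ intervals of length at most $J$, cutting after each exceptional index. In $\sum(1-\gamma_i^2)\frac{\lambda_i}{1+\lambda_i}d_i$, replace $d_i$ by its first value on each interval $I$. The resulting sum has expectation at most $\sum_I\sqrt{2|I|}\le2m/\sqrt J$. By Cauchy–Schwarz, the expected replacement error is at most $CJm\sqrt{\mathbb EG}$. ∎

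Set $\kappa_1=\kappa/4096$, and fix $m=C_1\log^*n$ for a large absolute integer $C_1$.

**Lemma 5 (Four alternatives).** *Let $\phi$ be irreducible for $(w,a)$, with value $\tau$. Let $f:\mathcal K\to\mathbb R^m$ and $B\in\mathcal B$. Then one of the following holds.*

**Type 0.** $\int_{\{\phi>0\}}|f'|^2w\ge n^2\tau$.

**Type 1.** *There are a bump $\psi\le\phi$ and an orthogonal projection $\Pi$ of rank at least $\kappa_1m$ with*
$$\operatorname{av}\psi^2\ge\tfrac12,\qquad a^2\mathcal E_w(\psi)\le4\tau,\qquad\int\psi^2|\Pi Bf'|^2w\le25m\tau .$$

**Type 2.** *Adding to $f$ some map $\dot f$, with $|\dot f|\le a$ and vanishing off $\{\phi>0\}$, lowers $\int\langle Bf',f'\rangle w$ by at least $c\tau$.*

**Type 3.** *There are random bumps $\chi_1\le\chi_2\le\phi$ with $\mathbb E\,a^2\mathcal E_w(\chi_j)\le9\tau$, and random $B_1,B_2\in\mathcal B$, such that*
$$\mathbb E\int\Big(\chi_1^2\langle(B_1-B)f',f'\rangle+(\chi_2^2-\chi_1^2)\langle(B_2-B)f',f'\rangle\Big)w\le-c\tau .$$

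*Proof.* Replace $f$ by $f/a$ and $w$ by $a^2w/\tau$, and omit this weight from integrals. In these units $a$ and $\tau$ disappear from the four statements, and $\int\phi'^2\le1$.

Let $z$ lie in the convex hull of the core values of $f$, and let $0\preceq\Gamma\preceq\int\phi^2f'f'^\top$. Define
$$A=\sqrt{\kappa/m}\,(I+\Gamma)^{-1/2},\quad v=A(f-z),\quad u=\frac v{\sqrt{1+|v|^2}},\quad\psi=\frac\phi{\sqrt{1+|v|^2}}.$$
By Brouwer's theorem, the map $(z,\Gamma)\mapsto(\operatorname{av}(\psi f)/\operatorname{av}\psi,\ \int\psi^2f'f'^\top)$ has a fixed point. There $\operatorname{av}u=0$, and
$$\int\phi^2|u'|^2\le\int\psi^2|v'|^2=\frac\kappa m\operatorname{tr}\Gamma(I+\Gamma)^{-1}\le\kappa .$$
Lemma 3 gives $\operatorname{av}\psi^2=1-\operatorname{av}|u|^2\ge\frac12$. Moreover $\sqrt{1+|v|^2}\,|\psi'|\le|\phi'|+\psi|v'|$, so
$$\int(1+|v|^2)\psi'^2\le4.\tag{7}$$

If $\|\Gamma\|>n^2$, Type 0 holds. If at least $\kappa_1m$ eigenvalues of $\Gamma$ are below $1$, let $E$ be the span of their eigenvectors. Type 1 then holds with $\Pi$ the projection onto $B^{-1}E$. Assume that neither happens, and put $D=\int\langle v',(\psi^2v)'\rangle$.

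Suppose $D\ge\kappa/8$. Take $\dot f=-B^{-1}A\psi^2v$, so that $|\dot f|\le1$. Since $|(\psi^2v)'|\le2|\psi'|+\psi|v'|$, the energy changes by at most $-2D+25\kappa/m\le-\kappa/8$. This is Type 2.

Suppose $D<\kappa/8$. At least half of the eigenvalues are at least $1$, so $\int\psi^2|v'|^2\ge\kappa/4$. Hence $\int\psi\psi'\langle v,v'\rangle\le-\kappa/16$. By (7) and Cauchy–Schwarz, $\int\psi^2\langle u,v'\rangle^2\ge\kappa^2/1024$. For $y=(I+\Gamma)^{-1/2}f'$, this reads $\int\psi^2\langle u,y\rangle^2\ge4\kappa_1m$.

Let $\bar y$ be the projection of $y$ onto the eigenvectors with eigenvalue at least $1$. Since $\int\psi^2|y-\bar y|^2\le\kappa_1m$, we get $\int\psi^2\langle u,\bar y\rangle^2\ge\kappa_1m$. For a standard Gaussian $\gamma$, set
$$\Delta=\int\psi^2\cos\langle\gamma,u\rangle\,f'f'^\top .$$
Because $\mathbb E(I-\gamma\gamma^\top)\cos\langle\gamma,u\rangle=e^{-|u|^2/2}uu^\top$, the left side in Lemma 4 is at least $e^{-1/2}\kappa_1m$. Choosing $J$ large, and $C_1\ge J$, gives $\mathbb EG\ge c$.

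Take $\chi_1=\psi|\cos(\langle\gamma,u\rangle/2)|$ and $\chi_2=\psi$. Their expected energies are at most $9$. Let $B_1$ and $B_2$ attain $\theta(\Gamma+\Delta)$ and $\theta(\Gamma-\Delta)$. The integral in Type 3 equals $\frac12\theta(\Gamma+\Delta)+\frac12\theta(\Gamma-\Delta)-\operatorname{tr}B\Gamma\le-G$. ∎

**Proof of Proposition 1.** Let $\mathfrak R$ be the expectation in the statement. All selections below are taken universally measurable, by the Jankov–von Neumann theorem.

*Step 1: the network.* For $\xi\in\mathbb R^N$, Kantorovich duality gives a flow $V(\xi)$, constant on edges, with
$$\sum\xi_if(x_i)=\int f'\,V(\xi)\ \text{ whenever }f(0)=0,\qquad \int|V(\xi)|=\sup_{f\in\mathrm{Lip}_1,\,f(0)=0}\sum\xi_if(x_i).$$
Let $g$ be an $N\times m$ standard Gaussian matrix, with rows $g_i$ and columns $g^\alpha$. Let $\bar g$ be $g$ clipped entrywise to $[-b,b]$, where $b$ is an absolute constant chosen last.

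Let $w$ be $\mathbb E|V(\bar g^1)|$ plus a small positive constant. By the contraction principle, we may assume $\int w\le2b\mathfrak R$. Put $w^\alpha=w+|V(\bar g^\alpha)|$ and $\hat w=\frac1m\sum_\alpha w^\alpha$. Then $\hat w\ge w$ and $\mathbb E\hat w\le2w$.

*Step 2: the construction.* Apply Lemma 2 to $w$ with $\eta=\kappa_1/64$, and run one round per amplitude. We maintain:

- a map $f:\mathcal K\to\mathbb R^m$, initially $0$;
- a closed set $\mathcal Z$, initially empty, which is a union of *cuts* $\{\chi=U\}$;
- a field $B:\mathcal K\to\mathcal B$, initially $5I$, which is locally constant off $\mathcal Z$.

Let $\mathcal F_r$ be the history before round $r$, and put $\bar w=\mathbb E[\hat w\mid\mathcal F_r]$. For a cut made in round $r'<r$, define
$$\omega_\chi=\min\Big\{1,\ \frac{a_{r'}}{a_r}\Big|\frac\chi U-1\Big|\Big\}.$$
Let $\omega_r$ be the minimum of these functions, or $1$ if there are none. It vanishes on $\mathcal Z$.

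In round $r$, start from the packing $\{\omega_r\phi:\phi\in\mathcal P_r\}$, scored with $(\bar w,a_r)$. Break each bump along the components of $\mathcal K\setminus\mathcal Z$, and drop the pieces with empty core. Perform splits while possible. This terminates, because at most $n$ disjoint cores exist. Finally, drop the bumps of nonpositive score.

The total score has not decreased. Each remaining $\phi$ is irreducible, and $B$ is constant on $\{\phi>0\}$. Assign each $\phi$ a type by Lemma 5, and act on all of them simultaneously:

- **Type 0.** Do nothing.
- **Type 1.** Let $e\in\mathbb R^N$ be the indicator of the core divided by $\sqrt{p(\phi)}$. For each $\alpha$, observe $\langle e,g^\alpha\rangle$ plus a fresh standard Gaussian. Let $\zeta_\alpha$ be the sign of this observation minus its $\mathcal F_r$-conditional mean. Add $a_rm^{-1/2}\psi^2\Pi\zeta$ to $f$.
- **Type 2.** Add $\dot f$ to $f$.
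- **Type 3.** Draw $(\chi_1,\chi_2,B_1,B_2)$ with fresh randomness, and an independent $U$ with density $2t$ on $(0,1)$. Reset $B$ to $B_1$ on $\{U<\chi_1\}$ and to $B_2$ on $\{\chi_1\le U<\chi_2\}$. Add the cuts $\{\chi_1=U\}$ and $\{\chi_2=U\}$.

Let $T_j$ be the expected total value of the bumps of Type $j$. By Bayes' formula, given $\mathcal F_r$ the columns $g^\alpha$ are independent Gaussians with covariance $\Sigma=(I+\sum ee^\top)^{-1}$. The sum runs over the vectors observed before round $r$.

*Step 3: energy.* We track $\mathbb E\int\langle Bf',f'\rangle\hat w$. Changes on different bumps add. Types 2 and 3 lower this quantity by $c\tau$ in conditional expectation, since $\Pr(U<t)=t^2$.

For Type 1, the conditional independence of the columns gives
$$\mathbb E[\zeta_\alpha\hat w\mid\mathcal F_r]=\tfrac1m\mathbb E[\zeta_\alpha w^\alpha\mid\mathcal F_r],\qquad\text{so}\qquad\big|\mathbb E[\zeta\hat w\mid\mathcal F_r]\big|\le\bar w .$$
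The cross term is therefore at most $4a_rm^{-1/2}\int\psi|\psi'|\,|\Pi Bf'|\,\bar w\le40\tau$. The quadratic term is at most $20a_r^2\mathcal E_{\bar w}(\psi)\le80\tau$. Thus, at every stage,
$$\mathbb E\,\mathcal E_{\hat w}(f)\le120T_1,\qquad T_2+T_3\le CT_1.\tag{8}$$
There are at most $n^2$ rounds, so also $T_0\le120T_1$.

*Step 4: the cuts cost little.* Put $\epsilon=a_r/a_{r'}$. We have $\omega_\chi<1$ only if $\chi/(1+\epsilon)<U<\chi/(1-\epsilon)$. Integrating in $U$ gives, pointwise,
$$\Pr{}_U(\omega_\chi<1)\le5\epsilon\chi^2,\qquad\mathbb E_U\,\omega_\chi'^2\le5\chi'^2/\epsilon .$$
At any point, at most two functions $\chi$ from each round are nonzero. Hence $\Pr(\omega_r<1)\le\frac12$ there, which gives $\mathbb E\sqrt{p(\omega_r\phi)}\ge\frac12\sqrt{p(\phi)}$. The second estimate gives
$$\sum_ra_r^2\,\mathbb E\,\mathcal E_{\hat w}(\omega_r)\le\frac{90\eta}{1-\eta}T_3\le3T_3 .$$
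Also $\sum_{\phi\in\mathcal P_r}\mathbb E\,\mathcal E_{\bar w}(\omega_r\phi)\le4\sum_{\phi\in\mathcal P_r}\mathcal E_w(\phi)+2\,\mathbb E\,\mathcal E_{\hat w}(\omega_r)$. By Lemma 2, the expected total score is at least $c_\eta T-6T_3$. Values exceed scores, so Step 3 yields
$$T\le CT_1.\tag{9}$$

*Step 5: correlation.* Write $[g,f]=\sum_i\langle g_i,f(x_i)\rangle$. Consider a Type 1 bump in round $r$, with observed vector $e_\phi$, and put $y=(\psi^2(x_i))_i$. Its conditional contribution to $[g,f]$ is
$$a_rm^{-1/2}\operatorname{tr}\Pi\cdot\sqrt{2/\pi}\;\frac{\langle\Sigma e_\phi,y\rangle}{\sqrt{1+\langle\Sigma e_\phi,e_\phi\rangle}} .$$
Since $0\preceq I-\Sigma\preceq I$ and $I-\Sigma\preceq\sum ee^\top$, we have $\langle\Sigma e_\phi,y\rangle\ge\frac12\sqrt{p(\phi)}-\sum_e\langle e,y\rangle$. So the contribution is at least $\sqrt m\,(\kappa_1\tau/4-a_r\sum_e\langle e,y\rangle)$. Within a round, the vectors $y$ sum to at most $1$ in each coordinate. The total loss in round $r$ is therefore at most $\sqrt m\,a_r\sum_e\|e\|_1$.

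For Type 2, consider the martingale $M_r=\mathbb E[g_i\mid\mathcal F_r]$. Its predictable quadratic variation is $\langle M\rangle_r=m(1-\Sigma_{ii})\le m(\sum_ee_i)^2$. Lenglart's inequality [19] gives $\mathbb E|M_r|\le3\,\mathbb E\langle M\rangle_r^{1/2}$. Hence the Type 2 changes in round $r$ lose at most $3\sqrt m\,a_r\,\mathbb E\sum_e\|e\|_1$ in expectation.

Now $\|e_\phi\|_1=\sqrt{p(\phi)}$, and the amplitudes after $a_{r'}$ sum to at most $2\eta a_{r'}$. Summing over the rounds,
$$\mathbb E[g,f]\ge\sqrt m\,(\kappa_1/4-8\eta)T_1=\kappa_1\sqrt m\,T_1/8.\tag{10}$$

*Step 6: conclusion.* Let $s_b^2$ be the variance of an entry of $g-\bar g$. By (3), (8), (9) and Cauchy–Schwarz,
$$\mathbb E[g-\bar g,f]\le(ms_b^2T)^{1/2}(120T_1)^{1/2}\le Cs_b\sqrt m\,T_1 .$$
No constant so far depends on $b$. Choose $b$ so that this is at most half of the bound in (10). The flows give
$$\mathbb E[\bar g,f]\le m\,\mathbb E\int|f'|\hat w\le Cm\Big(T_1\int w\Big)^{1/2}.$$
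Thus $T\le CT_1\le Cm\int w$. By (4), the trace is at most $C\sqrt m\int w\le C\sqrt{\log^*n}\,\mathfrak R$. ∎

### B. Proof of Proposition 2

An *$i$-tree* is a finite rooted tree in which every internal node $v$ has children $v1,\dots,vi$. It carries numbers $\delta_{vj}\in(0,1]$ and positive leaf weights $q_v$ of sum $1$. The step $v\to vj$ has *type* $j$.

Let $\nu_j(v)$ be the total weight of the leaves reachable from $v$ by steps of type at most $j$. If a function $A$ on the nodes vanishes at the root and after every step of type greater than $j$, then telescoping gives
$$\sum_{v\text{ leaf}}q_vA(v)=\sum_{v\text{ internal}}\ \sum_{l\le j}\nu_j(vl)\big(A(vl)-A(v)\big).\tag{11}$$
Let $S_j$ be the function of this kind that is unchanged by steps of type below $j$ and increases by $\delta_{vj}^2$ along $v\to vj$. Put $\beta_{vj}=\nu_j(vj)\delta_{vj}^2$ and $\bar\beta_{vj}=\sum_{l\le j}\beta_{vl}$. By (11), $\sum_v\beta_{vj}=\sum_{\text{leaves}}q_vS_j(v)$.

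**Lemma 6.** *For $m\ge2$ there is an $m$-tree such that, for every $j$,*

*(a)* $S_j\le1$;

*(b)* $\sum_v\beta_{vj}\ge c$;

*(c)* $\bar\beta_{v,j-1}\le m^2\beta_{vj}$ *for all internal $v$;*

*(d)* $\sum_v\delta_{vj}\sum_{l<j}\nu_j(vl)\le m^{-5}$.

*Some integer $K\ge m$ with $\log^*K\le Cm$ bounds the number of nodes and all $1/q_v$ and $1/\delta_{vj}$.*

*Proof.* Start with the $1$-tree consisting of one edge, with $\delta=1$. Suppose an $(i-1)$-tree is given. Let $k_v$ be the probability vector on its internal nodes proportional to $\bar\beta_{v,i-1}$. By (a), $\bar\beta_{v,i-1}\le mk_v$. Working upwards from the deepest nodes, define
$$\delta_v=m^{-5}k_v\Big/\Big(1+2\sum_{u\succ v}k_u\delta_u^{-2}\Big)\le\tfrac14,$$
where $u\succ v$ ranges over the internal proper descendants of $v$. Choose $\lambda$ so that $\pi_v=\lambda k_v\delta_v^{-2}$ is a probability vector.

For a word $\mathbf v=v_1\cdots v_t$ of internal nodes, put $\pi_{\mathbf v}=\prod\pi_{v_s}$ and $S_{\mathbf v}=\sum\delta_{v_s}^2$. For each word with $S_{\mathbf v}\le\frac12$, including the empty word, take a copy of the given tree with leaf weights multiplied by $\lambda\pi_{\mathbf v}$. Give node $v$ of this copy an $i$th child, with $\delta_{vi}=\delta_v$. That child is the root of the copy $\mathbf vv$ if this copy exists. Otherwise it is a new leaf of weight $\pi_{\mathbf vv}/m$.

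Consider the random walk with independent steps $\delta_v^2$, $v\sim\pi$, stopped when it exceeds $\frac12$. Its mean step is $\lambda$, and its final value $S$ lies in $(\frac12,\frac9{16}]$. This gives (a). By Wald's identity, the copies have total weight $\mathbb ES$. The new leaves have total weight $1/m$. In the same way, the subtree at $\mathbf vv$ has weight between $\pi_{\mathbf vv}/m$ and $2\pi_{\mathbf vv}$.

Consequently, node $v$ of copy $\mathbf v$ satisfies
$$\beta_{vi}\ge\frac{\lambda\pi_{\mathbf v}k_v}m,\qquad\bar\beta_{v,i-1}\le m\lambda\pi_{\mathbf v}k_v,$$
$$\delta_v\sum_{l<i}\nu_i(vl)\le\delta_v\pi_{\mathbf v}\Big(\lambda+2\sum_{u\succ v}\pi_u\Big)=m^{-5}\lambda\pi_{\mathbf v}k_v .$$
Writing $S^{(t)}$ for the walk at time $t$, we also have
$$\sum_{\text{leaves}}q_vS_i(v)\ge\sum_{\mathbf v}\lambda\pi_{\mathbf v}S_{\mathbf v}=\mathbb E\sum_tS^{(t)}(S^{(t+1)}-S^{(t)})\ge\tfrac12\mathbb E\,S(S-\tfrac1{16})\ge\tfrac7{64}.$$
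Divide all weights by $\mathbb ES+1/m$. Then (b)–(d) hold for $j=i$. For $j<i$, conditions (a) and (c) persist, and the sums in (b) and (d) are multiplied by a number in $[(1+2/m)^{-1},1]$. So (b) survives all $m$ steps.

Finally, if $K$ bounds the old tree, then $k_v\ge K^{-4}$ and $1/\delta_v\le(3K^9)^{2^K}$. Words have length at most $\max\delta_v^{-2}$. The new bound is thus at most $\exp\exp\exp(CK)$, so each step adds $O(1)$ to $\log^*K$. ∎

**Proof of Proposition 2.** Put $\rho=m^{-4}$, $\epsilon=(mK)^{-C_0}$ and $M=\epsilon^{-4K}$, where $C_0$ is a large absolute integer. Below, the exponent in $K^C$ does not depend on $C_0$. Let $\Phi$ be the trapezoid on $[-1,1+\rho]$ that equals $1$ on $[0,\rho]$, vanishes at both ends, and is affine in between. For each internal node $v$ and each $i$, let
$$\Psi_{vi}(t)=\mathbf 1_{[-1,0]}(t)-\frac{\bar\beta_{v,i-1}}{\beta_{vi}}\Big(1-\frac t\rho\Big)\mathbf 1_{(0,\rho]}(t).$$

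*Step 1: the points.* We attach to each node a random *frame* of vectors $(z,u_1,\dots,u_m,Y_1,\dots,Y_m)$, independent of $g$. All are zero at the root. Every other frame depends on uniform parameters $t_j$ drawn in the last step.

Let $v$ be internal, and put $a=a_v=\epsilon^{\operatorname{depth}v}$ and $\ell_j=a/\delta_{vj}$. Round the last parameters to the midpoints of a grid of mesh $\epsilon^2$. This turns $z,Y_j$ into $\hat z,\hat Y_j$ and leaves the $u_j$ unchanged. The rounded frame takes finitely many values. Assign $M$ new coordinate vectors to each value, and choose $e$ uniformly among those assigned to the actual value. Define
$$x_e=\hat z+ae,\qquad\sigma_e=\bar\beta_{vm}\Pr(e\text{ is chosen})/a .$$

For the child $vi$, draw $t_i$ uniformly from $[-1,1+\rho]$, and $t_j$ uniformly from $[0,\rho]$ for $j>i$. With $z_0=\hat z+\sum_{j\ge i}\ell_jt_ju_j$, the new frame has
$$z^{\rm new}=z_0+a\Phi(t_i)e,\qquad u_i^{\rm new}=u_i+\delta_{vi}\Phi'(t_i)e,\qquad Y_i^{\rm new}=\hat Y_i+\delta_{vi}\Psi_{vi}(t_i)e .$$
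It keeps $(u_j,\hat Y_j)$ for $j>i$, and has $(0,0)$ for $j<i$. Observe that $\partial z^{\rm new}/\partial t_j=\ell_ju_j^{\rm new}$ for $j\ge i$.

In every frame the $u_j$ are orthogonal, and $|u_j|^2\le S_j\le1$. By (c), $\mathbb E\Psi_{vi}^2\le(1+m^4\rho)/(2+\rho)\le1$, with or without rounding. Hence $\mathbb E|Y_j|^2\le1$ and $\mathbb E|\hat Y_j|^2\le1$, while always $|Y_j|\le m^2$.

By (b), $\sum\sigma_e\langle x_e,e\rangle=\sum_v\bar\beta_{vm}\ge cm$. A point $x_e$ involves only $e$ and vectors from shallower nodes. So these points are at distance at least $\epsilon^K$ from each other and from $0$. The numbers $n$ and $\sigma_e^{\pm1}$ are at most $\exp(K^{O(1)})$. This proves the size assertions.

*Step 2: a bounded quantity.* Let $f$ be a smooth $1$-Lipschitz function with $f(0)=0$, chosen measurably from $g$. By approximation, it suffices to bound $\mathbb E\sum\sigma_eg_ef(x_e)$ for such $f$. Using the frame at $v$, define
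$$A_j(v)=\mathbb E\,\langle Y_j,g\rangle\langle\nabla f(z),u_j\rangle .$$
Since $\sum_j\langle\nabla f,u_j\rangle^2\le1$, we have
$$\sum_jA_j(v)\le\sqrt m.\tag{12}$$

We need two estimates. First, if $\Xi$ depends on $g$, the rounded frame and the new parameters, but not on $e$, then
$$|\mathbb E\,g_e\Xi|\le M^{-1/2}\|\Xi\|_\infty.\tag{13}$$
Second, along the step $v\to vi$ and for $j\ge i$,
$$\mathbb E\,\langle\hat Y_j,g\rangle\langle\nabla f(z_0),u_j\rangle=A_j(v)+O(K^C\epsilon).\tag{14}$$

To prove (14), note that averaging $\langle\nabla f(z_0),u_j\rangle$ over $t_j$ gives a difference quotient of $f$ with denominator at least $\rho a$. Since $|z-\hat z|\le K^2\epsilon a$ and $|Y_j-\hat Y_j|\le K^C\epsilon^2$, undoing the rounding costs $O(K^C\epsilon)$. The displacement $\sum\ell_lt_lu_l$ then amounts to shifting each previous parameter by at most $2K\epsilon$. Outside an event of probability $O(K^C\epsilon)$, this shift crosses no endpoint or breakpoint. It preserves Lebesgue measure and changes $Y_j$ by $O(K^C\epsilon)$. This proves (14).

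*Step 3: increments.* Let $i<j$. Replacing $z_0$ by $z_0+a\Phi(t_i)e$ changes the difference quotient in $t_j$ by at most $2a/(\rho\ell_j)$. So (14) gives
$$|A_j(vi)-A_j(v)|\le2\delta_{vj}/\rho+O(K^C\epsilon).\tag{15}$$

For $j=i$, put $D=f(z_0+a\Phi(t_i)e)-f(z_0)$. Then
$$A_i(vi)=\mathbb E\big(\langle\hat Y_i,g\rangle+\delta_{vi}\Psi_{vi}(t_i)g_e\big)\big(\langle\nabla f(z_0),u_i\rangle+\partial_{t_i}D/\ell_i\big).$$
Expand the product into four terms.

- The term in $\hat Y_i$ and $\nabla f$ is given by (14).
- The term in $\hat Y_i$ and $D$ is zero, because $D$ vanishes at both ends of the range of $t_i$.
- The term in $g_e$ and $\nabla f$ is $O(K^C\epsilon)$, by (13).
- For the last term, integration by parts gives
$$\beta_{vi}\int\Psi_{vi}\,\partial_{t_i}D\,dt_i=\bar\beta_{vi}D|_{t_i=0}-\frac{\bar\beta_{v,i-1}}\rho\int_0^\rho D\,dt_i .$$

Define $H_i=\mathbb E\,g_e[f(y_i+ae)-f(y_i)]$, where $y_i=\hat z+\sum_{j>i}\ell_jt_ju_j$ and the $t_j$ are uniform on $[0,\rho]$. We obtain
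$$\nu_i(vi)\big(A_i(vi)-A_i(v)\big)=\frac{\bar\beta_{vi}H_i-\bar\beta_{v,i-1}H_{i-1}}{(2+\rho)a}+O(K^C\epsilon).\tag{16}$$
The right side telescopes in $i$. By (13) and $|\hat z|\le K^C$, we have $H_m/a=\mathbb E\,g_ef(x_e)/a+O(K^C\epsilon)$.

Now sum (11) for $A_1,\dots,A_m$, and use (12), (15) and (16). By (d), the terms $2\delta_{vj}/\rho$ contribute at most $2m\cdot m^{-5}/\rho=2$. Hence
$$\frac1{2+\rho}\,\mathbb E\sum_e\sigma_eg_ef(x_e)\le\sqrt m+2+O(K^C\epsilon).$$
A large $C_0$ makes the last error at most $1$. ∎

### C. Proof of Theorem 1

**Lemma 7.** *Let $(\xi_x)_{x\in\mathscr X}$ be random vectors in a Euclidean space $H$, with $\mathbb E|\sum h(x)\xi_x|^2\le\mathbb Q(h^2)/N$ for all real $h$. Then*
$$\mathbb E\sup_{f:\mathscr X\to H,\ 1\text{-Lipschitz}}\sum_x\langle f(x)-\mathbb Qf,\xi_x\rangle\le\mathsf S(\mathbb Q)/\sqrt N .$$

*Proof.* A random maximizer with $\mathbb Qf=0$ is a $1$-Lipschitz map into $L^2(\Omega;H)$. Take its singular value decomposition $\sum s_jh_j(x)v_j$ in $L^2(\mathbb Q)$, so that $\sum s_j\le\mathsf S(\mathbb Q)$. The expectation equals $\sum_j s_j\mathbb E\langle v_j,\sum_xh_j(x)\xi_x\rangle\le\sum s_j/\sqrt N$. ∎

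Conditionally on the sample, define
$$R=\mathbb E_\varepsilon\sup_{f\in\mathrm{Lip}_1}\frac1N\sum_i\varepsilon_i\big(f(X_i)-\mathbb P^Nf\big).$$

**Lemma 8.** *Some $o\in\mathscr X$ satisfies $\int d(x,o)\,d\mathbb P^N(x)\le C\sqrt N\,R$.*

*Proof.* Consider disjointly supported nonnegative $1$-Lipschitz functions $h$, each vanishing on at least half of the mass of $\mathbb P^N$. Every sum $\sum\pm h$ is $2$-Lipschitz, and $\operatorname{Var}h\ge\frac12\mathbb P^N(h^2)$. Khintchine's inequality gives
$$\sum\|h\|_{L^2(\mathbb P^N)}\le C\sqrt N\,R .$$
Let $r_0$ be the least radius of a closed ball of mass at least $\frac12$, and let $o$ be its centre. Taking $h=(d(\cdot,o)-r_0)_+$ reduces the claim to $r_0\le C\sqrt NR$.

If $r_0>0$, apply Lemma 1 with $R_y=r_0$, and take $h=(r/2-d(\cdot,y))_+$ for each selected ball. Its mass $p$ satisfies $p<\frac12$ and $p\le(r/r_0)^2$. So $\|h\|\ge r\sqrt p/64\ge r_0p/64$. Summing over the cover finishes the proof. ∎

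**Proof of Theorem 1.** Lemma 7 with $\xi_x=\mathbb Q^N\{x\}-\mathbb Q\{x\}$ gives $\mathsf w_N(\mathbb Q)\le\mathsf S(\mathbb Q)/\sqrt N$. Coupling the samples optimally gives $\mathsf w_N(\mathbb P)\le2\mathcal W(\mathbb P,\mathbb Q)+\mathsf w_N(\mathbb Q)$. Hence $\mathsf w_N\le2\Lambda_N$.

Lemma 7 also gives $R\le\mathsf S(\mathbb P^N)/\sqrt N$. Conversely, apply Proposition 1 to $x_i=\varphi(X_i)-\varphi(o)$, where $\varphi$ attains $\mathsf S(\mathbb P^N)$. By Lemma 8,
$$\frac{\mathsf S(\mathbb P^N)}{\sqrt N}\le C\mathsf L\Big(R+\frac1{\sqrt N}\int d(x,o)\,d\mathbb P^N\Big)\le C\mathsf LR .$$
Symmetrization gives $\mathbb ER\le3\mathsf w_N$ and $\mathsf w_N\le2\mathbb ER+2\mathsf w_N/\sqrt N$. This proves (ii), whose lower bound holds for all $N\ge2$. Taking $\mathbb Q=\mathbb P^N$ in (2) and averaging proves the lower bound in (i).

Changing one sample changes $\mathcal W(\mathbb P,\mathbb P^N)$ by at most $\mathsf d/N$. So (iii) is McDiarmid's inequality, as in [4].

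For (iv), take the configuration of Proposition 2. Let $\mathbb P$ give mass $\frac12$ to $0$ and mass $p_e=\sigma_e^2/(2|\sigma|^2)$ to $x_e$. The vector $g_e=\sqrt{N/p_e}\,(\mathbb P^N-\mathbb P)\{x_e\}$ satisfies $\mathbb E\,gg^\top\preceq I$. Therefore
$$\sqrt N\,\mathsf w_N(\mathbb P)\le C\sqrt m/|\sigma| .$$
If $\mathbb Q\ge\mathbb P/2$, then the covariance of $\mathbb Q$ dominates $\frac14\sum p_ex_ex_e^\top$. Hence
$$\mathsf S(\mathbb Q)\ge\tfrac12\sum\sqrt{p_e}\langle x_e,e\rangle\ge cm/|\sigma| .$$
Otherwise, $\mathcal W(\mathbb P,\mathbb Q)$ is at least half the smallest atom of $\mathbb P$ times the smallest distance. This exceeds $m/(|\sigma|\sqrt N)$ once $\log^*N\ge Cm$. For such $N$ we conclude that $\Lambda_N\ge c\sqrt m\,\mathsf w_N$.

Choose $m\asymp\log^*(k\wedge N)$ with a small enough constant, and add distant points of mass zero to reach $k$ points. When $\log^*(k\wedge N)$ is bounded, (iv) follows from (i). ∎

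### D. Proof of Theorem 2

For $f\in\mathcal F_L$, the function $(x,y)\mapsto\mathcal L(f(x),y)$ is $\bar L$-Lipschitz. Thus $|\mathcal R(f)-\hat{\mathcal R}(f)|\le\bar L\,\mathcal W(\mathbb P,\mathbb P^N)$ and $|\mathcal R(f)-\mathcal R^\star(f)|\le\bar L\mathsf d\Delta$. Apply Theorem 1(i) and the one-sided form of McDiarmid's inequality. ∎

## Appendix: Proof of Corollary 1

Expand the loss as $|f(x)|^2-2\langle f(x),y\rangle+|y|^2$. The first term is $2L$-Lipschitz in $x$, so it contributes at most $4L\Lambda_N(\mathbb P_X)$. The last contributes at most $N^{-1/2}$.

For $\langle f(x),y\rangle$, let $\mathbb Q$ attain $\Lambda_N(\mathbb P_X)$, and couple $X$ optimally with $X'\sim\mathbb Q$. Replacing $X$ by $X'$ costs at most $2L\mathcal W(\mathbb P_X,\mathbb Q)$. The constant part $\mathbb Qf$ of $f$ costs at most $N^{-1/2}$. Lemma 7, with $\xi_x=(\mathbb P^N-\mathbb P)[\mathbf 1\{X'=x\}Y]$, bounds the rest by $L\mathsf S(\mathbb Q)/\sqrt N$. The middle term therefore contributes at most $4L\Lambda_N(\mathbb P_X)+2N^{-1/2}$. The second inequality of the corollary is Theorem 1(i). ∎

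## References

[1] A. Kratsios, A. M. Neuman, G. Pammer, "Tighter learning guarantees on digital computers via concentration of measure on finite spaces," arXiv:2402.05576.

[2] M. T. Boedihardjo, "Optimality of empirical measures as quantizers," arXiv:2508.02615.

[3] E. Boissard, T. Le Gouic, "On the mean speed of convergence of empirical and occupation measures in Wasserstein distance," *Ann. Inst. H. Poincaré Probab. Stat.* 50, 2014.

[4] J. Weed, F. Bach, "Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance," *Bernoulli* 25, 2019.

[5] N. Fournier, "Convergence of the empirical measure in expected Wasserstein distance: non asymptotic explicit bounds in $\mathbb R^d$," arXiv:2209.00923.

[6] J. Dedecker, A. Fischer, B. Michel, "Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension," arXiv:2601.11133.

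[7] M. Sommerfeld, A. Munk, "Inference for empirical Wasserstein distances on finite spaces," *J. R. Stat. Soc. B* 80, 2018.

[8] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[9] M. Ajtai, J. Komlós, G. Tusnády, "On optimal matchings," *Combinatorica* 4, 1984.

[10] L. Ambrosio, F. Stra, D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Relat. Fields* 173, 2019.

[11] A. Ghosh, S. Boyd, A. Saberi, "Minimizing effective resistance of a graph," *SIAM Rev.* 50, 2008.

[12] J. R. Lee, S. Oveis Gharan, L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM* 61, 2014.

[13] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.* 60, 1954.

[14] M. Hino, "Upper estimate of martingale dimension for self-similar fractals," arXiv:1205.5617.

[15] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.* 15, 1987.

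[16] W. N. Anderson, R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.* 26, 1969.

[17] T. J. Laakso, "Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$," *Bull. London Math. Soc.* 34, 2002.

[18] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[19] E. Lenglart, "Relation de domination entre deux processus," *Ann. Inst. H. Poincaré B* 13, 1977.
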